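\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof that the Multivariate ARMA(p,p)-Irreducible Class Is Not a Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of de Farias Neto's theorem that the stable linear systems with $m\geq 2$ inputs and outputs and largest Kronecker index $p\geq 1$ do not form a differentiable manifold in the Hilbert space of systems. One family of diagonal transfer functions shows that this class is not locally compact, so that it is not even a topological manifold. A rank one change of the Hankel matrix extends the argument to every system of the class whose Kronecker indices are not all equal, and shows that the tangent vectors there span a space of infinite dimension. No canonical form is used.

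\medskip\noindent MSC-class: 93B27; 93B30; 93C05; 62M10
\end{abstract}

\section{Introduction}

In the method of Box and Jenkins \cite{BJ}, the modelling of a scalar time series begins with the choice of two integers, the autoregressive order $p$ and the moving average order $q$. For a series with $m\geq 2$ components these two orders cannot always be minimized together, and systems have to be grouped in another way. The usual one is by McMillan degree. The systems of a given degree form a differentiable manifold (Clark \cite{CK}), and the stable ones are embedded in a Hilbert space (see \cite{ABG} and, for continuous time, \cite{MB}). This allows identification to be carried out by Riemannian methods \cite{HZ,PT}.

A grouping closer to the ARMA equation was studied by de Farias Neto \cite{FN}. His ARMA$(p,p)$-irreducible class consists of the systems whose shortest model with equal orders is an ARMA$(p,p)$. His main result, the third theorem of \cite{FN}, is that this class is not a differentiable manifold, although its generic part is one. The proof, which is the only earlier one known to the present author, takes a non-generic system in canonical form and multiplies its model by a family of non-unimodular polynomial matrices. It then differentiates the transfer function at each of the resulting models, and argues that the derivatives span a space of infinite dimension.

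Here the theorem is derived from the fact that manifolds are locally compact. A first order term of fixed norm is added to an idle channel of a diagonal system, and its pole is moved towards the unit circle. This gives sequences in the class, as near to the system as desired, with no convergent subsequence. The proof (Theorem \ref{main}) is one paragraph long. It needs no canonical form, no polynomial matrices, no derivatives and no knowledge of the generic part, and its conclusion is stronger, since topological manifolds are excluded too. Theorem \ref{every} recovers, also without canonical forms, the assertion about all non-generic systems which is made within the proof in \cite{FN}.

The ingredients have a history. A freely moving pole is already present in \cite{FN}, as a zero of the determinant of the multiplier. Adding a first order term is the usual way of showing that best $L^2$ rational approximants have full degree (see Baratchart \cite{BA}, and \cite[Section 3]{BCQ} for references). The conic shape of scalar ARMA models near a model of lower order is used by Dacunha-Castelle and Gassiat \cite{DG}. The functions $k_c$ below are the normalized Szeg\H{o} kernels, whose weak convergence to zero is classical. The contribution of this note is to apply these devices to the largest Kronecker index.

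Sections 3 and 5 only place the result in context and are not used in the proofs.

\section{Definitions}

Let $\mathbb{L}$ be the Hilbert space of series $H(z)=\sum_{i\geq 0}H_iz^{-i}$, with real $m\times m$ coefficients, which have finite norm for the inner product
\[
\langle H,K\rangle=\sum_{i\geq 0}\tr (H_iK_i^T).
\]
The $H_i$ are the Markov parameters, and each of them depends continuously on $H$. A \emph{system} will be a rational $H\in\mathbb{L}$, with all poles in $|z|<1$ and with $H_0=I$. Sets of systems carry the distance of $\mathbb{L}$, as in \cite{FN}, and manifolds are of finite dimension. The coordinate vectors of $\mathbb{R}^m$ are $e_1,\dots,e_m$, and $E_j=e_je_j^T$.

The Hankel matrix of a system is
\[
\mathcal{H}=\begin{bmatrix}H_1&H_2&H_3&\cdots\\ H_2&H_3&H_4&\cdots\\ \vdots&\vdots&\vdots&\end{bmatrix},
\]
and $\mathcal{H}_k$ denotes its first $k$ block rows, with $\rank\mathcal{H}_0=0$. The rank $n$ of $\mathcal{H}$ is the McMillan degree. The Kronecker index $n_j$ is the number of block rows whose $j$-th row is not a linear combination of the rows of $\mathcal{H}$ above it.

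If a row is such a combination, so is the row in the same position of the next block, as is seen by deleting the first $m$ columns. Thus
\begin{equation}\label{ranks}
\rank\mathcal{H}_k=\sum_{j=1}^m\min\{n_j,k\},\qquad n=\sum_{j=1}^m n_j,
\end{equation}
and, for $p\geq 1$,
\begin{equation}\label{test}
\max_j n_j=p\iff \rank\mathcal{H}_{p-1}<\rank\mathcal{H}_p=\rank\mathcal{H}.
\end{equation}

An ARMA$(p,q)$ model of $H$ is an equation
\[
y_t+A_1y_{t-1}+\dots+A_py_{t-p}=\varepsilon_t+B_1\varepsilon_{t-1}+\dots+B_q\varepsilon_{t-q}
\]
such that $A(z)H(z)=B(z)$, where $A(z)=\sum A_iz^{-i}$, $B(z)=\sum B_iz^{-i}$ and $A_0=B_0=I$.

\section{Why a single order is used}

Let $m\geq 2$, $r\geq 1$ and $N=e_1e_2^T$. Since $N^2=0$,
\[
I+Nz^{-r}=(I-Nz^{-r})^{-1}.
\]
This system has an ARMA$(0,r)$ model and an ARMA$(r,0)$ model, but no ARMA$(0,0)$ model. So the two orders have no joint minimum. This is an instance of the unimodular construction of \cite{FN}, where an example with $r=1$ is attributed to Hannan and Deistler \cite[p.~77]{HD}.

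\section{The ARMA(p,p)-irreducible class}

\begin{definition}
For $p\geq 1$, the ARMA$(p,p)$-irreducible class $S_p$ is the set of systems with $\max_j n_j=p$. Its generic sub-class $G_p$ is the set of systems with $n_1=\dots=n_m=p$, that is, of the systems in $S_p$ of degree $mp$.
\end{definition}

To see the reason for the name, compare coefficients in $AH=B$ with $q=p$. The result is
\begin{align}
[A_p,\dots,A_1]\,\mathcal{H}_p&=-[H_{p+1},H_{p+2},\dots],\label{AR}\\
B_k&=\sum_{i=0}^kA_iH_{k-i},\qquad k=1,\dots,p.\label{MA}
\end{align}
These equations can be solved exactly when $\rank\mathcal{H}_{p+1}=\rank\mathcal{H}_p$, which by (\ref{ranks}) means that all $n_j\leq p$. Hence $S_p$ consists of the systems which have an ARMA$(p,p)$ model and no ARMA$(p-1,p-1)$ model.

The first theorem is known \cite{CK,FN}. It is proved here to complete the description of the class, and the two theorems after it do not depend on it.

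\begin{theorem}\label{generic}
For $m,p\geq 1$, the set $G_p$ is open in $S_p$ and is a smooth submanifold of $\mathbb{L}$ of dimension $2pm^2$.
\end{theorem}

\noindent\textbf{Proof:} Within $S_p$, the set $G_p$ is defined by the open condition that some $mp\times mp$ minor of $\mathcal{H}_p$ is not zero. It contains $(1+z^{-p})I$.

For $\theta=(A_1,\dots,A_p,B_1,\dots,B_p)\in\mathbb{R}^{2pm^2}$, let $F$ be the block companion matrix with identities on the block superdiagonal and last block row $-[A_p,\dots,A_1]$. Then $\det(zI-F)=z^{mp}\det A(z)$. On the open set where $F$ has spectral radius less than one, $\varphi(\theta)=A^{-1}B$ is therefore a system. It is smooth in $(\theta,z)$ for $|z|=1$, so $\varphi$ is smooth as a map into $\mathbb{L}$. Let $\Theta$ be the open subset where, in addition, $\rank\mathcal{H}_p=mp$. Then $\varphi(\Theta)\subset G_p$.

Conversely, for $H\in G_p$, equations (\ref{AR}) and (\ref{MA}) have exactly one solution $\theta$. By (\ref{AR}), $F$ takes each block column of $\mathcal{H}_p$ to the next. The columns span $\mathbb{R}^{mp}$ and tend to zero, so $F^k\to 0$ and $\theta\in\Theta$. Thus $\varphi:\Theta\to G_p$ is a bijection. Where a given $mp\times mp$ minor is not zero, Cramer's rule gives $\theta$ as a rational function of finitely many Markov parameters. So $\varphi^{-1}$ is locally the restriction of a smooth map on an open subset of $\mathbb{L}$, and $\varphi$ is an embedding.

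\noindent\textbf{Q.E.D.}

\bigskip

Now, for $-1<c<1$, consider the scalar function
\begin{equation}\label{kernel}
k_c(z)=\frac{\sqrt{1-c^2}}{z-c}=\sqrt{1-c^2}\,\bigl(z^{-1}+cz^{-2}+c^2z^{-3}+\cdots\bigr).
\end{equation}
It has norm one, its Hankel matrix has rank one, and each of its coefficients tends to zero as $c\to 1$.

\begin{theorem}\label{main}
For $m\geq 2$ and $p\geq 1$, the class $S_p\subset\mathbb{L}$ is not locally compact. Hence it is not a topological manifold and, in particular, not a differentiable one.
\end{theorem}

\noindent\textbf{Proof:} For $\delta>0$ and $0<c<1$, let
\begin{align*}
H&=\diag\bigl(1+\tfrac12z^{-p},\;1,\;1,\dots,1\bigr),\\
H^{c}&=\diag\bigl(1+\tfrac12z^{-p},\;1+\delta k_c,\;1,\dots,1\bigr).
\end{align*}
In the Hankel matrix of a diagonal system, rows belonging to different outputs have disjoint supports, so $n_j$ is the Hankel rank of the $j$-th diagonal entry. The indices of $H$ and $H^c$ are therefore $(p,0,0,\dots,0)$ and $(p,1,0,\dots,0)$, and both systems are in $S_p$. Also, $\|H^c-H\|=\delta$. If $H$ had a compact neighborhood in $S_p$, then for some small $\delta$ it would contain all the $H^c$, and these would converge along some sequence $c\to 1$. The limit would be at distance $\delta$ from $H$ and, by (\ref{kernel}), would have the same Markov parameters as $H$. This is a contradiction.

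\noindent\textbf{Q.E.D.}

\begin{remark}
The hypothesis $m\geq 2$ is necessary, since $S_p=G_p$ for $m=1$. On the other hand, the theorem remains true if systems are also required to have stable inverses. Indeed, the zeros of $1+\frac12z^{-p}$ have modulus $2^{-1/p}$, and the zero $c-\delta\sqrt{1-c^2}$ of $1+\delta k_c$ lies in $(-1,1)$ when $\delta<1$.
\end{remark}

The same perturbation works at every non-generic system. The place of the idle channel is taken by a linear relation among the rows of $\mathcal{H}_p$.

\begin{theorem}\label{every}
Let $H\in S_p$ have degree $n<mp$. There is an index $j$ such that, for all but finitely many $c\in(-1,1)$ and for all real $t\neq 0$, the system $H+tk_cE_j$ belongs to $S_p$ and has degree $n+1$. Consequently:
\begin{enumerate}
\item[(a)] $H$ has no compact neighborhood in $S_p$;
\item[(b)] the tangent vectors at $H$ of smooth curves in $S_p$ span a space of infinite dimension;
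\item[(c)] $H$ is a limit of systems in $G_p$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:} Let $R$ be the row space of $\mathcal{H}$. It has dimension $n<mp$ and is spanned by the $mp$ rows of $\mathcal{H}_p$. So $a\mathcal{H}_p=0$ for some nonzero row vector $a=(a_1,\dots,a_p)$, with $a_i\in\mathbb{R}^{1\times m}$. Choose $j$ such that
\[
f(c)=\sum_{i=1}^p(a_ie_j)\,c^{i-1}
\]
is not the zero polynomial. The infinite rows
\[
v_c=(e_j^T,\;c\,e_j^T,\;c^2e_j^T,\dots)
\]
are linearly independent for distinct values of $c$ (Vandermonde), so at most $n$ of them lie in $R$. Thus $f(c)\neq 0$ and $v_c\notin R$ for all but finitely many $c$.

Fix such a $c$ and put $s=t\sqrt{1-c^2}\neq 0$. The Hankel matrix of $H+tk_cE_j$ is
\[
\mathcal{H}'=\mathcal{H}+s\,v_c^Tv_c,
\]
and all its rows lie in $R\oplus\mathbb{R}v_c$. Since $a\mathcal{H}'_p=sf(c)\,v_c$, the row space of $\mathcal{H}'_p$ contains $v_c$. It then contains the rows of $\mathcal{H}_p$, and so it is the whole of $R\oplus\mathbb{R}v_c$. Therefore
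\[
\rank\mathcal{H}'_{p-1}\leq\rank\mathcal{H}_{p-1}+1<n+1=\rank\mathcal{H}'_p=\rank\mathcal{H}',
\]
and (\ref{test}) gives the first assertion.

For (a), repeat the end of the preceding proof with $H^c=H+\delta k_cE_j$. For (b), the straight lines $t\mapsto H+tk_cE_j$ lie in $S_p$, and their directions are linearly independent because the $v_c$ are. For (c), apply the first assertion $mp-n$ times, with small values of $t$.

\noindent\textbf{Q.E.D.}

\begin{remark}
Allowing charts of infinite dimension would not help. Suppose that a neighborhood of a non-generic $H$ in $S_p$ were homeomorphic to an open subset of a normed space. By (c) and Theorem \ref{generic}, it would be locally compact at some of its points. The normed space would then be locally compact, against (a).
\end{remark}

\section{The metric tensor near a non-generic system}

The tensor induced by $\mathbb{L}$ on a smooth family of systems $H(z;\theta)$ is $g_{ij}=\langle\partial H/\partial\theta_i,\partial H/\partial\theta_j\rangle$. Since $\langle H,K\rangle$ is the constant term of the Laurent series of $\tr[H(z)K^T(z^{-1})]$ on the unit circle, this is the formula of \cite{FN},
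\[
g_{ij}=\frac{1}{2\pi\mathrm{i}}\oint_{|z|=1}\tr\left[\frac{\partial H(z)}{\partial\theta_i}\,\frac{\partial H^T(z^{-1})}{\partial\theta_j}\right]\frac{dz}{z}.
\]
In \cite{FN} a non-generic system is compared to the vertex of a cone. The lines of Theorem \ref{every} do form a cone, and its tensor is that of the scalar first order systems. Their geometry is treated in \cite{HZ,PT}, and no novelty is claimed for the following calculation.

\begin{example}\upshape
With $H$ and $j$ as in Theorem \ref{every}, the systems $H+r\,k_{\tanh\alpha}E_j$ lie in $S_p$ for all $r>0$ and all $\alpha$ greater than some $\alpha_0$. Summing a geometric series gives
\[
\langle k_{\tanh\alpha},k_{\tanh\beta}\rangle=\frac{1}{\cosh(\alpha-\beta)}.
\]
Differentiating at $\beta=\alpha$, one finds, in the coordinates $(r,\alpha)$,
\[
(g_{ij})=\begin{bmatrix}1&0\\0&r^2\end{bmatrix}.
\]
These are polar coordinates with an unbounded angle. The sequences used in the proofs travel along an arc $r=\delta$ of infinite length.
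\end{example}

\section{Conclusions}

In the Hilbert space of systems, the ARMA$(p,p)$-irreducible class is a manifold near a given system exactly when all the Kronecker indices of that system equal $p$, and such systems are open and dense in the class. At any other system there is room for one more pole without an increase of $p$. Since that pole can approach the unit circle while the distance to the system stays fixed, local compactness is lost. Thus, for $m\geq 2$, no overlapping parametrization can cover the whole class, even if its charts are only required to be homeomorphisms for the Hilbert space distance.

\end{document}
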